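# A short energy proof of displacement-based and local rigid formation tracking for damped port-Hamiltonian agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of the formation tracking theorems of Li, Sun, van der Schaft and Scherpen for port-Hamiltonian (pH) agents. The constraints may be any mixture of displacements, distances, bearings and angles, and may be redundant. We assume that the desired framework is infinitesimally rigid and that its linearization has no undamped mode, as is the case for positive definite damping. The formation and velocity errors then decay exponentially, locally in general and globally for displacements. The proof shows that near the target the closed loop dissipates a fixed fraction of its Hamiltonian in each unit of time. It needs no invariance principle, center manifold, gradient inequality, modified Lyapunov function or minimally rigid subframework. Examples show that a damping hypothesis cannot be omitted, and that the nonlocal claim originally made for bearing-based formations is false.

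## 1 INTRODUCTION

In formation control, agents use measurements of their neighbors to reach a prescribed shape, often while traveling at a common velocity [1]. Passivity-based designs join the agents by virtual springs and dampers [2]. The energy of the closed loop then cannot increase, and the task is to show that it tends to zero.

Li, Sun, van der Schaft and Scherpen [3] formulate this design in pH form. Their Theorems 1–5 assert formation and velocity tracking for displacement, distance, bearing, angle and heterogeneous constraints, respectively. They introduce Theorem 4 as the main result, and we treat all five together. Our numbering and comments refer to the arXiv version of May 2023.

Each proof in [3] applies LaSalle's invariance principle to reach the equation $R^Te=0$, where $e$ is the constraint error and $R$ is the rigidity matrix. This route meets two difficulties. First, trajectories must be confined to a compact set of nondegenerate configurations. For bearings and angles the energy does not control the scale of the formation, and this step is not addressed in [3]. Second, $R^T$ has a kernel when constraints are redundant. Theorems 2 and 4 of [3] pass to a minimally rigid subframework, but the omitted constraints still contribute to $R^Te$, so a further argument is needed. The proof of Theorem 5 assumes that the kernel is trivial.

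For distance constraints, complete proofs have been obtained by reduction to first-order systems [4] and by center manifold theory [5]. The shortest complete proof we know, and the closest earlier work, is that of Suttner and Sun [6], for distances with positive diagonal damping. It has two stages. Rigidity is first converted into a gradient inequality $\|\nabla V\|^2\ge\alpha V$ for the potential $V$, which is quoted from [7]. The energy is then modified by Chetaev's cross term $\varepsilon\,v^T\nabla V$, and $\varepsilon$ is chosen to make three quadratic forms positive definite. For angles, a related controller is analyzed on triangulated graphs by an explicit rank computation in [8]. One could also combine the general theorem on normally stable manifolds of equilibria [9] with the linear theory in [10], which leaves the main work to the cited theorem.

We replace both stages of [6] by a single compactness argument about the Hamiltonian itself. If trajectories near the target could dissipate an arbitrarily small fraction of their energy, rescaling them would give a solution of the linearized system that dissipates nothing. By rigidity, this solution is a trivial motion. If we rescale about the *nearest* target configuration, it is also orthogonal to the trivial motions, which is a contradiction.

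The ingredients have precedents. Deducing energy decay from a finite-time observability inequality is classical [11], and Lyapunov functions that decrease along a sequence of times are studied in [12]. Rescaling about a suitably chosen member of a family of equilibria is familiar from minimal surface theory [13]. The passage from exponentially decaying errors to convergent positions is standard; see [14] for single integrators. Our damping hypothesis is the known condition of pervasive damping [10], [15]. Our contributions are the following.

- Under infinitesimal rigidity and pervasive damping, one self-contained argument proves Theorems 1, 2, 4 and 5 of [3] and the local part of Theorem 3. It gives exponential convergence, and it needs neither triangulated graphs nor the rank assumption of [3].
- We identify two points at which the statements of [3] must be corrected. Merely semi-definite damping is not sufficient, and the claim in Theorem 3 that only reversed initial bearings must be excluded is false.

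Section 2 sets up the closed loop, and Section 3 contains the proof. Section 4 deduces the individual theorems. Examples and conclusions follow in Sections 5 and 6.

## 2 PRELIMINARIES

### 2.1 Port-Hamiltonian agents and control law

There are $N$ agents with positions $q_i\in\mathbb R^d$, momenta $p_i$ and masses $m_i>0$. With $M=\operatorname{blkdiag}(m_iI_d)$, their dynamics are

$$\dot q=M^{-1}p,\qquad \dot p=-D^rM^{-1}p+u. \tag{1}$$

The friction matrix $D^r$, and the gains $D^t$ and $D^c$ below, are constant, symmetric and positive semi-definite.

For an edge $j$ joining agents $i$ and $i'$, put $z_j=q_i-q_{i'}$ and $s_j=z_j/\|z_j\|$. A *constraint* is one of the functions

$$z_j\ \ \text{(displacement)},\qquad \tfrac1{\sqrt2}\|z_j\|^2\ \ \text{(distance)},\qquad s_j\ \ \text{(bearing)},\qquad s_j^Ts_l\ \ \text{(angle)}.$$

Stack any nonempty finite list of constraints into a map $h$. It is smooth on the open set where the edges used in bearings and angles have nonzero length. Fix a desired configuration $q^*$ in this set, and define the error and the rigidity matrix by

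$$e(q)=h(q)-h(q^*),\qquad R(q)=\frac{\partial h}{\partial q}(q).$$

Given a desired velocity $v^*\in\mathbb R^d$, let $x=q-t(\mathbf 1_N\otimes v^*)$ and $v=\dot x$. All five controllers of [3] have the form

$$u=D^r(\mathbf 1_N\otimes v^*)-D^tv-R^T(e+D^c\dot e). \tag{2}$$

The factor $1/\sqrt2$ reproduces their distance law exactly. In [3], the friction compensation and the summed angle law are printed with the opposite sign; we use the signs of the closed-loop systems analyzed there.

Since $e$ is invariant under translations, the closed loop is

$$M\ddot x+D(x)\dot x+R(x)^Te(x)=0,\qquad D=D^r+D^t+R^TD^cR. \tag{3}$$

Its state is $w=(x,v)$, and its Hamiltonian satisfies

$$H(w)=\tfrac12v^TMv+\tfrac12\|e(x)\|^2,\qquad \dot H=-v^TD(x)v\le0. \tag{4}$$

We write $w^*=(q^*,0)$, $R_*=R(q^*)$ and $D_*=D(q^*)$.

### 2.2 Infinitesimal rigidity

Let $G$ be the group of maps $x_i\mapsto aQx_i+b$, applied to all agents at once, with $a>0$, $Q\in SO(d)$ and $b\in\mathbb R^d$. We require $a=1$ if the list contains a displacement or a distance, and $Q=I_d$ if it contains a displacement or a bearing. Then $e(gx)=e(x)$ for all $g\in G$.

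A *trivial motion* is a vector field $\xi(x)=\frac{d}{d\sigma}g_\sigma x\big|_{\sigma=0}$, where $g_\sigma$ is a smooth curve in $G$ and $g_0$ is the identity. Such a field is affine in $x$.

**Definition 1.** The desired framework is *infinitesimally rigid* if every vector in $\ker R_*$ equals $\xi(q^*)$ for some trivial motion $\xi$.

The target set and the distance to it are

$$\mathcal Z=\{(gq^*,0):g\in G\},\qquad \rho(w)=\operatorname{dist}(w,\mathcal Z).$$

Every point of $\mathcal Z$ is an equilibrium of (3).

Every state near $w^*$ has a nearest point in $\mathcal Z$. Indeed, $SO(d)$ is compact, so $\mathcal Z$ is closed if scalings are excluded. If they are allowed, then $q^*$ has two distinct agents. The closure of $\mathcal Z$ then adds only states in which all agents coincide, and these are at a positive distance from $w^*$.

### 2.3 Linearization and damping

Because $e(q^*)=0$, the linearization of (3) at $w^*$ is

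$$M\ddot y+D_*\dot y+R_*^TR_*y=0. \tag{5}$$

Let $\Phi_t$ be the flow of (3). The only result quoted in the proof is smooth dependence on initial conditions [16, Ch. V]. It says that for each $T>0$ there is a ball $U_T$ about the equilibrium $w^*$ such that $(t,w)\mapsto\Phi_t(w)$ is defined and $C^1$ on $[0,T]\times U_T$, and that $\frac{\partial\Phi_t}{\partial w}(w^*)$ is the flow of (5).

**Assumption 1 (pervasive damping).** There is no vector $\eta\ne0$ such that $D_*\eta=0$ and $R_*^TR_*\eta=\omega^2M\eta$ for some $\omega\ge0$.

**Remark 1.** The proofs in [3] pass from $\dot H=0$ to $v=0$, and thus treat $D$ as positive definite. Assumption 1 is weaker. It holds whenever $D_*$ is positive definite, in particular whenever $D^r+D^t$ is. Section 5 shows that it is necessary for Theorem 1 below.

## 3 FORMATION TRACKING BY ENERGY DECAY

We begin with the solutions of the linearized system that dissipate no energy.

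**Lemma 1.** *Let Assumption 1 hold. If $y$ solves (5) and $\int_0^1\dot y^TD_*\dot y\,dt=0$, then $\dot y(0)=0$ and $R_*y(0)=0$.*

*Proof:* We have $D_*\dot y=0$ on $[0,1]$. If $D_*$ is positive definite, this already gives $\dot y=0$. In general, it gives $M\ddot y+R_*^TR_*y=0$, so that

$$\dot y(t)=a_0+\sum_{\omega>0}(a_\omega\cos\omega t+b_\omega\sin\omega t).$$

The sum runs over the distinct natural frequencies, and each coefficient with index $\omega\ge0$ solves $R_*^TR_*\eta=\omega^2M\eta$. The functions of $t$ appearing here are linearly independent on $[0,1]$, so $D_*$ annihilates every coefficient. By Assumption 1 all coefficients vanish, and again $\dot y=0$.

Equation (5) now reads $R_*^TR_*y=0$, and hence $R_*y=0$. $\square$

The next lemma is the central step.

**Lemma 2.** *Let the desired framework be infinitesimally rigid, and let Assumption 1 hold. Then there are $c>0$ and a ball $U\subset U_1$ about $w^*$ such that*

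$$H(w)-H(\Phi_1(w))\ge c\,\rho(w)^2\qquad\text{for all }w\in U. \tag{6}$$

*Proof:* Otherwise there are states $w_k=(x_k,v_k)\to w^*$ such that, with $\rho_k=\rho(w_k)$,

$$0\le H(w_k)-H(\Phi_1(w_k))<\rho_k^2/k. \tag{7}$$

In particular $\rho_k>0$. Let $\hat w_k=(\hat x_k,0)$ be a point of $\mathcal Z$ nearest to $w_k$. Then $\hat w_k\to w^*$. After passing to a subsequence, $(w_k-\hat w_k)/\rho_k$ converges to a unit vector. Let $y$ be the solution of (5) whose initial state $(y(0),\dot y(0))$ is this vector.

Since $\Phi_t(\hat w_k)=\hat w_k$ and the flow is $C^1$,

$$\frac{\Phi_t(w_k)-\hat w_k}{\rho_k}=\frac{\Phi_t(w_k)-\Phi_t(\hat w_k)}{\rho_k}\longrightarrow(y(t),\dot y(t))$$

uniformly on $[0,1]$. Dividing (7) by $\rho_k^2$ and using (4), we obtain $\int_0^1\dot y^TD_*\dot y\,dt=0$. By Lemma 1 and rigidity, $\dot y(0)=0$ and $y(0)=\xi(q^*)$ for some trivial motion $\xi$.

Let $g_\sigma$ be a curve that defines $\xi$. Because $\hat w_k$ is a nearest point, $\|x_k-g_\sigma\hat x_k\|^2$ is minimal at $\sigma=0$. Therefore

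$$(x_k-\hat x_k)^T\xi(\hat x_k)=0.$$

Dividing by $\rho_k$ and letting $k\to\infty$ gives $\|y(0)\|^2=y(0)^T\xi(q^*)=0$. Thus the unit vector $(y(0),\dot y(0))$ is zero, a contradiction. $\square$

Summing a geometric series now gives the theorem.

**Theorem 1.** *Apply the control law (2) to the agents (1), with any list of displacement, distance, bearing and angle constraints in $\mathbb R^d$. Let the desired framework be infinitesimally rigid, and let Assumption 1 hold. Then $w^*$ is Lyapunov stable. Moreover, there is $\gamma\in(0,1)$ such that every solution starting sufficiently near $w^*$ exists for all $t\ge0$, satisfies*

$$H(w(t))\le\gamma^{2\lfloor t\rfloor}H(w(0)), \tag{8}$$

*and converges exponentially to a point of $\mathcal Z$. In particular, all constraint errors and all velocity errors $\dot q_i-v^*$ tend to zero exponentially.*

*Proof:* The map $e$ is Lipschitz near $q^*$ and vanishes at every $gq^*$. After shrinking $U$, we therefore have $H\le C\rho^2$ on $U$ for some $C>c$. By (6),

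$$H(\Phi_1(w))\le\gamma^2H(w)\quad\text{for }w\in U,\qquad\text{where }\gamma=\sqrt{1-c/C}.$$

Also $\|v\|\le\kappa\sqrt H$, where $\kappa=(2/\min_im_i)^{1/2}$.

Put $H_0=H(w(0))$, and suppose that $w(0),\dots,w(n-1)\in U$ for some $n\ge1$. Then the solution exists on $[0,n]$, and (8) holds there because $H$ is nonincreasing. Hence, for $0\le t\le n$, we have $\|v(t)\|\le\kappa\gamma^{\lfloor t\rfloor}\sqrt{H_0}$ and

$$\|w(t)-w^*\|\le\|x(0)-q^*\|+\int_0^t\|v\|\,d\tau+\|v(t)\|\le\|x(0)-q^*\|+\frac{2\kappa\sqrt{H_0}}{1-\gamma}. \tag{9}$$

The right-hand side is independent of $n$ and tends to zero as $w(0)\to w^*$. When it is smaller than the radius of $U$, we get $w(n)\in U$. By induction, (8) and (9) hold for all $t\ge0$, and (9) gives Lyapunov stability.

Since $v=\dot x$ decays exponentially, $w(t)$ converges exponentially to a state near $w^*$. By (6), $c\,\rho(w(n))^2\le H(w(n))\to0$, so this state lies in $\mathcal Z$. $\square$

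**Remark 2.** Rigidity is used once, through $\ker R_*$. The kernel of $R^T$ never appears, so cycles and redundant constraints need no separate treatment. Estimate (9) keeps $x$ near $q^*$, which rules out both collisions between distinct target positions and a collapse of scale.

## 4 DISPLACEMENT-BASED AND RIGID FORMATIONS

### 4.1 Displacement-based formation

Let every edge of a graph with incidence matrix $B$ carry a displacement constraint. Then $e(x)=(B^T\otimes I_d)(x-q^*)$, and (3) coincides with (5) for $y=x-q^*$.

**Corollary 1 (Theorem 1 of [3]).** *Let the graph be connected, with or without cycles. The formation and velocity errors tend to zero from every initial state if and only if Assumption 1 holds. In that case they decay exponentially.*

*Proof:* By connectedness, $\ker(B^T\otimes I_d)$ consists of the translations, so the framework is infinitesimally rigid. Under Assumption 1, Theorem 1 gives exponential decay for small $w(0)-w^*$. Linearity extends this to all initial states.

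If Assumption 1 fails for a pair $(\eta,\omega)$, then (5) has the solution

$$y(0)=0,\qquad \dot y(t)=\eta\cos\omega t, \tag{10}$$

whose velocity error does not tend to zero. $\square$

### 4.2 Distance-, bearing- and angle-based formations

For distances, $G$ is generated by translations and rotations. For bearings it is generated by translations and scalings, and for angles by all three. Definition 1 is therefore the usual notion of infinitesimal distance, bearing or angle rigidity, and Theorem 1 specializes as follows.

**Corollary 2 (Theorems 2 and 4, and the local part of Theorem 3, of [3]).** *Let the desired framework be infinitesimally distance, bearing or angle rigid, and let Assumption 1 hold. From every initial state sufficiently near $w^*$, the corresponding law (2) drives the agents exponentially to the desired shape and to the velocity $v^*$.*

In the angle case, the graph need not be a triangulated Laman graph.

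### 4.3 Formations with heterogeneous constraints

For a mixed list, Definition 1 is what [3] calls complete infinitesimal rigidity. Counting only translations as trivial would make that hypothesis stronger, so Theorem 1 covers this reading too.

**Corollary 3 (Theorem 5 of [3]).** *Under Assumption 1, the conclusion of Corollary 2 holds for every completely infinitesimally rigid framework. The graph need not be triangulated, and $R_*^T$ need not have full column rank.*

**Remark 3.** Infinitesimal rigidity is preserved by $G$. If $D^r+D^t$ is positive definite, the hypotheses therefore hold at every $gq^*$. Convergence then holds from an open neighborhood of the whole set $\mathcal Z$.

## 5 Examples

*(1) Singular damping.* Take displacement constraints on a path. Let $D^r=0$ and $D^c=0$, and give velocity feedback only to the end agent 1, so that $D^t=\operatorname{blkdiag}(I_d,0,\dots,0)$. If $D_*\eta=0$, then $\eta_1=0$. The rows of $(BB^T\otimes I_d)\eta=\omega^2M\eta$ then give $\eta_2=0,\dots,\eta_N=0$ in turn. Thus Assumption 1 holds, and one damped agent is enough for global tracking.

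*(2) Insufficient damping.* The semi-definiteness conditions printed in [3] allow $D^r=D^t=0$. In that case $x(t)=q^*+t(\mathbf 1_N\otimes b)$ solves (3) for every $b\in\mathbb R^d$ and every type of constraint. Velocity tracking then fails arbitrarily near $w^*$.

More generally, suppose that Assumption 1 fails for $(\eta,\omega)$, and let $w_\varepsilon=(q^*,\varepsilon\eta)$. For fixed $t$ and $\varepsilon\to0$, the ratio $H(\Phi_t(w_\varepsilon))/\varepsilon^2$ tends to the energy $\frac12\dot y^TM\dot y+\frac12\|R_*y\|^2$ of the solution (10). This energy is a positive constant. Hence $H(\Phi_t(w_\varepsilon))/H(w_\varepsilon)\to1$, and (8) cannot hold near $w^*$.

*(3) Bearing-based formation far from the target.* Theorem 3 of [3] asserts convergence unless the initial bearings satisfy $s(0)=-s^*$, where $s^*=s(q^*)$. We show that this is false. Take any infinitesimally bearing rigid framework with $E$ edges in dimension $d\ge2$. Let $M$, $D^t$ and $D^c$ be identity matrices and let $D^r=0$, as in the simulations of [3].

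First, $x(t)=(2\exp(-t)-1)q^*$ solves (3) for $t<\ln2$ and has $s(0)=s^*$. All agents collide at $t=\ln2$, where the control law ceases to be defined.

Excluding collisions does not repair the claim. Since $s(-x)=-s(x)$, we have $R(-x)=R(x)$ and $\frac12\|e(-x)\|^2=2E-\frac12\|e(x)\|^2$. Hence $(-q^*,0)$ is an equilibrium, with linearization

$$\ddot y+(I+K)\dot y-Ky=0,\qquad K=R_*^TR_*.$$

Choose $\eta\ne0$ with $K\eta=\mu\eta$ and $\mu>0$. Let $\lambda$ be the negative root of $\lambda^2+(1+\mu)\lambda-\mu=0$. Then $(\eta,\lambda\eta)$ lies in the stable subspace of this linearization.

By the stable manifold theorem, which allows zero eigenvalues [17], there is a local $C^1$ manifold tangent to this subspace whose solutions stay near the equilibrium and converge to it. This manifold contains states with $x(0)=-q^*+\varepsilon\eta+o(\varepsilon)$. Because $R_*\eta\ne0$, their initial bearings satisfy

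$$s(0)=-s^*+\varepsilon R_*\eta+o(\varepsilon)\ne-s^*$$

for small $\varepsilon\neq0$. Along these solutions the bearings remain defined, and they converge to $-s^*$.

## 6 Conclusions

Under infinitesimal rigidity and pervasive damping, the Hamiltonian of a formation near its target contracts by a fixed factor in each unit of time. This one estimate gives local exponential tracking for distance, bearing, angle and heterogeneous constraints, and global exponential tracking for displacements. The nonlocal bearing claim of [3] is not recovered, because it is false. Since Lemma 2 is proved by compactness, the argument gives no numerical value for the decay rate or for the size of the region of attraction.
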